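# THE COST OF A FIXED KERNEL SHAPE IN DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

A square integrable kernel is chosen with full knowledge of a square integrable density on the line and is afterwards only rescaled. Its efficiency is measured against the Watson–Leadbetter minimum mean integrated square error. For a positive nonincreasing sequence $\varepsilon(n)$, every such density has a kernel with efficiency at least of order $\varepsilon(n)$ if and only if $\sum \varepsilon(n)/(n\log\log n)<\infty$. One explicit smooth log-concave density gives the necessity, even when the scale may depend on the sample. Exact tests are also found for minimum errors of algebraic order and for characteristic functions with an exponential bound.

*Key words and phrases.* Density estimation, optimal kernel, Fourier integral estimate, efficiency, lower bounds, series test.

**1. Introduction.** Let $X_1,\dots,X_n$ be a random sample from a density $f\in L^2(\mathbb R)$ with characteristic function $\varphi$, and put $q=|\varphi|^2$. A *kernel* is any real $K\in L^2$, and $\Phi_K$ is its Fourier transform. The estimate $n^{-1}\sum_i\lambda K(\lambda(x-X_i))$ has mean integrated square error (M.I.S.E.) $J_n(K,\lambda)$, where

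$$2\pi J_n(K,\lambda)=\frac1n\int|\Phi_K(t/\lambda)|^2(1-q(t))\,dt+\int|1-\Phi_K(t/\lambda)|^2q(t)\,dt. \tag{1.1}$$

If a new kernel may be chosen for each $n$, the least possible error is (Watson and Leadbetter, 1963)

$$J_n^*=\frac1{2\pi}\int\frac{q(1-q)}{1+(n-1)q}\,dt .$$

For a kernel which is kept fixed, write

$$M_n(K)=\inf_{\lambda>0}J_n(K,\lambda),\qquad e_n(K)=J_n^*/M_n(K).$$

Call a positive sequence $\varepsilon(n)$ *attainable for* $f$ if some kernel, which may depend on $f$ but not on $n$, has $\liminf e_n(K)/\varepsilon(n)>0$.

Davis (1977) proved that the Fourier integral estimate (F.I.E.), with kernel $\sin x/(\pi x)$, has $e_n\ge\frac12$ whenever $|\varphi|$ decreases on $(0,\infty)$. Cline (1990) treated characteristic functions which behave like a regularly varying function times a Fourier series. He found that every fixed kernel can then be inefficient, but by a constant factor. Other work compares the F.I.E. and its relatives with conventional kernels (Devroye, 1992; Glad, Hjort and Ushakov, 2007), studies the rate $n^{-1}$ (Chacón, Montanero and Nogales, 2007), or imitates from data the best kernel with a monotone transform (Rigollet, 2006). It appears not to have been determined whether a fixed kernel can always reach the *order* of $J_n^*$, or how close it can come.

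Both questions are answered here. A nonincreasing $\varepsilon(n)$ is attainable for every $f\in L^2$ exactly when

$$\sum_{n\ge3}\frac{\varepsilon(n)}{n\log\log n}<\infty. \tag{1.2}$$

Thus some kernel always comes within a factor $O(\log n\,(\log\log\log n)^a)$ of $J_n^*$ if $a>1$, and this is false for $a=1$. The counterexample is a smooth log-concave perturbation of the normal density. For this density every kernel has $e_n\to0$, and every kernel is beaten by another by a factor tending to infinity. The lower bound extends to arbitrary random $\lambda$. Two further tests correspond to the algebraic and exponential cases considered by Davis.

Below, $|A|$ is Lebesgue measure. The positive constants $c,C$, and those implied by $\asymp$, do not depend on $n$, $k$ or $\lambda$.

**2. One kernel for many sample sizes.** Put

$$D_n=\int\min(1,nq(t))\,dt .$$

Then $D_n$ is nondecreasing, $D_n/n$ is nonincreasing, and

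$$J_n^*\asymp D_n/n . \tag{2.1}$$

Indeed, $n$ times the integrand of $J_n^*$ lies between $\frac12(1-q)\min(1,nq)$ and $\min(1,nq)$. The integral of $(1-q)\min(1,nq)$ is at least $D_n-\int q$, and is also at least $\int q(1-q)>0$. It is therefore at least $cD_n$.

The upper bounds use Fourier inversion over a general set of frequencies, as in Ibragimov and Khas'minskii (1982). The set contains a reduced copy of each level set of $q$ that will be needed, and the choice of $\lambda$ restores one copy to full size.

LEMMA 2.1. *Let $m_k$ be positive integers and let $v_k>0$ be summable. There is a kernel $K$ such that, for all $n$ and $k$,*

$$M_n(K)\le C D_{m_k}\Big(\frac1{nv_k}+\frac1{m_k}\Big). \tag{2.2}$$

PROOF. Let $U_k=\{q>1/m_k\}$ and $\lambda_k=D_{m_k}/v_k$, and set

$$A=(-1,1)\cup\bigcup_k\lambda_k^{-1}U_k .$$

Since $|U_k|\le D_{m_k}$, we have $|A|\le2+\sum v_k$. Let $\Phi_K$ be the indicator of the symmetric set $A$. At $\lambda=\lambda_k$, the first term of (1.1) is at most $\lambda_k|A|/n$. The second is at most $\int_{U_k^c}q\le D_{m_k}/m_k$. ∎

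This kernel is even, bounded and continuous. It has unit integral in the same sense as the kernel of the F.I.E., because $\int_{-R}^RK=\pi^{-1}\int_At^{-1}\sin Rt\,dt\to1$ by the Riemann–Lebesgue lemma.

**3. Characteristic functions with sparse peaks.** When $q$ is monotone its level sets are intervals, so the reduced copies can all coincide. The next lemma shows that no substantial saving of this kind is possible when the sets occupy geometrically decreasing fractions of their frequency ranges.

LEMMA 3.1. *Let $S_k\subset[4^k/2,4^{k+1}]$, $k\ge1$, have measures $s_k\ge1$ satisfying*

$$\sum_{j\ge k}4^{-j}s_j\le B\,4^{-k}s_k\qquad\text{for all }k. \tag{3.1}$$

*Suppose $q\ge a_k$ on $S_k$. For every kernel $K$ there are numbers $w_k\ge0$, with $\sum w_k\le16B$, such that*

$$M_n(K)\ge c\,s_k\min\Big(a_k,\frac1{nw_k}\Big)\qquad\text{for all }n,k. \tag{3.2}$$

*Here $1/0=\infty$, and $c$ depends only on $f$.*

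PROOF. The set $G=\{u>0:|\Phi_K(u)|\ge\frac14\}$ has finite measure. Say that $\lambda$ *covers* $S_k$ if $|S_k\cap\lambda G|\ge s_k/2$. Define

$$w_k=\sup\Big\{\frac{s_k}{\lambda|G|}:\lambda\text{ covers }S_k\Big\}, \tag{3.3}$$

with $w_k=0$ if no $\lambda$ covers $S_k$.

Take finitely many indices $k$ with $w_k>0$, and for each a number $\lambda_k$ which covers $S_k$. Put $x_k=4^k/\lambda_k$, and group the indices according to the integer $j$ for which $2^j\le x_k<2^{j+1}$. Let $l$ be the smallest index in group $j$. By (3.1) and the covering property,

$$\sum_{k\text{ in group }j}\frac{s_k}{\lambda_k}\le2^{j+1}B\,4^{-l}s_l\le2B\frac{s_l}{\lambda_l}\le4B\,|G\cap\lambda_l^{-1}S_l| .$$

Now $\lambda_l^{-1}S_l\subset[2^{j-1},2^{j+3})$, and each positive number lies in four of these intervals. Summing over $j$ gives $\sum s_k/\lambda_k\le16B|G|$. Hence $\sum w_k\le16B$.

If $\lambda$ does not cover $S_k$, the second term of (1.1) is at least $\frac9{32}s_ka_k$. If it does, then $\lambda|G|\ge\frac12$, so at least half of $\lambda G$ lies in $[\frac14,\infty)$. On that half-line $1-q$ is bounded away from zero, since $f$ is a density. The first term of (1.1) is then at least $c\lambda|G|/n\ge cs_k/(nw_k)$. ∎

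**4. The test for arbitrary densities.** Let $I_k$ be the set of integers $m$ with $2^k\le m<2^{k+1}$. Define

$$f_0(x)=c_0e^{-x^2/2}(1+\eta g(x)),\qquad g(x)=\sum_{k\ge1}\frac1{k!}\sum_{m\in I_k}\cos(m^2x), \tag{4.1}$$

where $c_0$ is the normalizing constant. All derivatives of $g$ are bounded, because $\sum_k2^k4^{r(k+1)}/k!<\infty$ for each $r$. Fix $\eta>0$ so small that $1+\eta g\ge\frac12$ and $|(\log(1+\eta g))''|\le\frac12$. Then $f_0$ is an even, infinitely differentiable, strictly log-concave density.

THEOREM 4.1. *Let $f=f_0$ and $n_k=(k!)^2$.*

(i) *There is a constant $C$ such that, for every kernel $K$,*

$$\sum_{k\ge1}\ \max_{n_k\le n<n_{k+1}}e_n(K)\le C .$$

(ii) *For each positive summable sequence $v_k$ there is a kernel with $e_n(K)\ge cv_k$ whenever $n_k\le n<n_{k+1}$.*

(iii) *For every kernel $K$ there is a kernel $K'$ with $M_n(K')/M_n(K)\to0$.*

PROOF. The characteristic function is a positive multiple of

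$$e^{-t^2/2}+\frac\eta2\sum_{k\ge1}\frac1{k!}\sum_{m\in I_k}\big(e^{-(t-m^2)^2/2}+e^{-(t+m^2)^2/2}\big).$$

Put $r_k=(\log(k+1))^{1/2}$ and $S_k=\bigcup_{m\in I_k}[m^2-r_k,m^2+r_k]$. These intervals are disjoint and lie in $[4^k/2,4^{k+1}]$. Thus $s_k=2^{k+1}r_k$, and (3.1) holds. Since every term of $\varphi$ is positive,

$$q\ge\frac{c}{(k+1)n_k}\qquad\text{on }S_k. \tag{4.2}$$

To bound $D_{n_k}$ from above, use $\min(1,n_kq)\le\min(1,k!\,\varphi)$, the subadditivity of $\min(1,\cdot)$, and

$$\int\min(1,ae^{-t^2/2})\,dt\le C\min\big(a,\,1+(\log^+a)^{1/2}\big).$$

For $j\le k$ we have $\log(k!/j!)\le(k-j)r_k^2$. Counting the central term as $j=0$, we obtain

$$D_{n_k}\le C\sum_{j=0}^k2^j\big(1+r_k\sqrt{k-j}\,\big)+C\sum_{j>k}2^j\frac{k!}{j!}\le Cs_k .$$

For $k\ge2$, (4.2) on $S_{k-1}$ gives $D_{n_k}\ge cs_{k-1}$. Since $s_{k+1}\asymp s_k$,

$$D_n\asymp s_k,\qquad J_n^*\asymp s_k/n\qquad(n_k\le n\le n_{k+1}). \tag{4.3}$$

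Now let $k\ge3$ and $n_k\le n<n_{k+1}$. By (4.2),

$$q\ge ck^2/n\qquad\text{on }S_{k-2}. \tag{4.4}$$

Apply (3.2) with index $k-2$ and use (4.3). The result is $e_n(K)\le C(k^{-2}+w_{k-2})$, with $C$ independent of $K$. As $e_n\le1$ for all $n$, this proves (i).

For (ii), take $m_k=n_{k+1}$ in Lemma 2.1. By (4.3), $M_n(K)\le Cs_k/(nv_k)\le CJ_n^*/v_k$ for $n_k\le n<n_{k+1}$.

For (iii), let $E_k$ be the $k$th term of the series in (i), and put $v_k=E_k(\sum_{j\ge k}E_j)^{-1/2}$. Then $\sum v_k<\infty$ and $E_k/v_k\to0$, so (ii) supplies $K'$. ∎

THEOREM 4.2. *For a positive nonincreasing sequence $\varepsilon(n)$, the following are equivalent:*

(a) *$\varepsilon$ is attainable for every density in $L^2$;*

(b) *$\varepsilon$ is attainable for $f_0$;*

(c) *the series* (1.2) *converges.*

PROOF. For large $k$, the sum of $1/(n\log\log n)$ over $k!\le n<(k+1)!$ lies between two positive constants. The same holds over $(k!)^2\le n<((k+1)!)^2$. In both cases the sum of $1/n$ and the value of $\log\log n$ are of order $\log k$.

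Clearly (a) implies (b). If (b) holds, Theorem 4.1(i) gives $\sum\varepsilon((k!)^2)<\infty$, and (c) follows by monotonicity.

If (c) holds, then $v_k=\varepsilon(k!)$ is summable. It is also nonincreasing, so $(k+1)v_k$ is bounded. Given $f$, apply Lemma 2.1 with $m_k=k!$. For $k!\le n<(k+1)!$,

$$M_n(K)\le C\frac{D_n}n\Big(\frac1{v_k}+k+1\Big)\le\frac{CJ_n^*}{v_k}\le\frac{CJ_n^*}{\varepsilon(n)} .$$

This is (a). ∎

**5. Scaling parameters which depend on the sample.** Let $\varphi_n$ be the sample characteristic function. The integrated square error is

$$L_n(\lambda)=\frac1{2\pi}\int|\Phi_K(t/\lambda)\varphi_n(t)-\varphi(t)|^2\,dt .$$

No rule for choosing $\lambda$, even one which uses both the sample and $f$, has an error below $\inf_\lambda L_n(\lambda)$.

THEOREM 5.1. *Let $f=f_0$, and define $k=k(n)$ by $(k!)^2\le n<((k+1)!)^2$. For every kernel $K$ there is a positive summable sequence $v_k$ such that*

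$$P\Big\{\inf_{\lambda>0}L_n(\lambda)\ge J_n^*/v_{k(n)}\Big\}\to1 .$$

*Consequently Theorem 4.2 remains true when $M_n(K)$ is replaced by $E\inf_\lambda L_n(\lambda)$.*

PROOF. Keep $S_k$, $G$ and $w_k$ from Sections 3 and 4. Constants may now depend on $K$. There are three ranges of $\lambda$.

*Values which do not cover $S_{k-2}$.* By (4.4) and Chebyshev's inequality, $P\{|\varphi_n(t)|>2\varphi(t)\}\le Ck^{-2}$ on $S_{k-2}$. So, with probability tending to one, $|\varphi_n|\le2\varphi$ on at least three quarters of this set. On that event every $\lambda$ in the present range has $|\Phi_K(t/\lambda)\varphi_n(t)|\le\varphi(t)/2$ on at least a quarter of $S_{k-2}$. Hence

$$L_n(\lambda)\ge ck^2s_k/n. \tag{5.1}$$

If $|G|=0$ there are no other values. Otherwise choose $b$ so that $G_0=G\cap[0,b]$ has positive measure.

*Very large values.* Let $\mu$ be the standard Cauchy distribution. The function $e^{-iz\min_jX_j}\varphi_n(z)$ is analytic and bounded by one in the upper half-plane, and its value at $i\lambda$ is at least $1/n$. The Poisson inequality for its log modulus, together with $|\varphi_n|\le1$, gives

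$$-\log n\le\int\log|\varphi_n(\lambda u)|\,d\mu(u)\le\int_{G_0}\log|\varphi_n(\lambda u)|\,d\mu(u).$$

By Jensen's inequality, $\int_{G_0}|\varphi_n(\lambda u)|^2d\mu\ge\mu(G_0)n^{-2/\mu(G_0)}$. The squared $L^2$ norm of the estimate is therefore at least $c\lambda n^{-2/\mu(G_0)}$. Put $\gamma=1+2/\mu(G_0)$. For large $n$, every sample then satisfies

$$L_n(\lambda)\ge1\qquad\text{for all }\lambda\ge n^\gamma. \tag{5.2}$$

*Values $\lambda<n^\gamma$ which cover $S_{k-2}$.* By (3.3), these satisfy $\lambda\ge s_{k-2}/(|G|w_{k-2})$. Since $w_k\to0$, we have $\lambda/s_k\to\infty$ uniformly in this range.

For $0<\tau<1$, let $\chi:\mathbb C\to[0,1]$ be smooth, equal to one for $|z|\le\tau$ and zero for $|z|\ge2\tau$. Set

$$Y_T=\frac1T\int_0^T\chi(\sqrt n\,\varphi_n(t))\,dt .$$

The variance of $\cos tX_1$ is bounded away from zero for $t\ge1$. The Berry–Esseen theorem, applied to $\operatorname{Re}\varphi_n(t)$, thus gives $EY_T\le C(\tau+n^{-1/2})+T^{-1}$ with $C$ independent of $\tau$. Fix $\tau$ so that $EY_T\le|G_0|/(16b)$ for all large $n$ and $T$.

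Let $Y_T^{(j)}$ be obtained by deleting the term $n^{-1/2}e^{itX_j}$ from $\sqrt n\,\varphi_n(t)$. By Taylor's formula,

$$Y_T-Y_T^{(j)}=\frac1{T\sqrt n}\operatorname{Re}\int_0^TH_j(t)e^{itX_j}\,dt+O(n^{-1}),$$

where $H_j$ is bounded by a constant and is independent of $X_j$. Since $f_0$ is bounded, Plancherel's theorem shows that the integral has second moment at most $CT$. The Efron–Stein (1981) inequality now yields

$$\operatorname{Var}Y_T\le\sum_jE\big(Y_T-Y_T^{(j)}\big)^2\le C(T^{-1}+n^{-1}).$$

Hence, outside an event of probability $O(s_k^{-1}+n^{-1}\log n)$, we have $Y_T\le|G_0|/(8b)$ for every power of two $T$ in $[s_k,2bn^\gamma]$.

Given $\lambda$, choose such a $T$ with $b\lambda\le T<2b\lambda$. The part of $\lambda G_0$ where $\sqrt n|\varphi_n|\le\tau$ has measure at most $TY_T\le\lambda|G_0|/4$. The set where $\sqrt n\,\varphi>\tau/8$ has measure at most $64\tau^{-2}D_n$, which is $o(\lambda)$ by (4.3). On the rest of $\lambda G_0$,

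$$|\Phi_K(t/\lambda)\varphi_n(t)-\varphi(t)|\ge\tau/(8\sqrt n).$$

Therefore, simultaneously for all $\lambda$ in the third range,

$$L_n(\lambda)\ge c\lambda/n\ge cs_k/(nw_{k-2}). \tag{5.3}$$

Since $k^2s_k/n\to0$, (5.1)–(5.3) and (4.3) prove the first assertion with $v_k=C(k^{-2}+w_{k-2})$ for $k\ge3$.

It follows that $E\inf_\lambda L_n(\lambda)\ge J_n^*/(2v_k)$ for large $n$, which preserves the implication from (b) to (c). The implication from (c) to (a) is preserved because $E\inf_\lambda L_n(\lambda)\le M_n(K)$. ∎

**6. Minimum errors of algebraic order.** In the algebraic class of Watson and Leadbetter (1963) and Davis (1977), $|\varphi(t)|$ is asymptotic to a power of $t$ and $J_n^*\asymp n^{-\beta}$ for some $0<\beta<1$. In this section only the second property is assumed.

The remaining examples have a common form. Let $h(x)=(1-\cos x)/(\pi x^2)$, the density with characteristic function $\psi(t)=(1-|t|)_+$. By Salem and Zygmund (1954), signs can be attached to $N$ cosines of integer frequencies at most $R$ so that their sum is uniformly $O((N\log R)^{1/2})$. We may thus fix $\sigma_m=\pm1$ with

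$$\sup_x\Big|\sum_{m\in I_k}\sigma_m\cos(m^2x)\Big|\le C(k2^k)^{1/2}.$$

Let $n_k$ now denote positive numbers with $\sum(k2^k/n_k)^{1/2}<\infty$. For small $\eta\in(0,1)$,

$$f(x)=h(x)\Big(1+\eta\sum_{k\ge1}n_k^{-1/2}\sum_{m\in I_k}\sigma_m\cos(m^2x)\Big) \tag{6.1}$$

is a bounded density. Its characteristic function consists of $\psi$ and the peaks $\frac12\eta\sigma_mn_k^{-1/2}\psi(t\pm m^2)$, all with disjoint supports. Integrating over each peak, and applying Lemma 3.1 with $S_k=\bigcup_{m\in I_k}[m^2-\frac12,m^2+\frac12]$, we obtain

$$D_n\asymp1+\sum_k2^k\min\Big(1,\frac n{n_k}\Big),\qquad M_n(K)\ge c\,2^k\min\Big(\frac1{n_k},\frac1{nw_k}\Big), \tag{6.2}$$

where $\sum w_k<\infty$. Let $f_\beta$ be (6.1) with $n_k=2^{k/(1-\beta)}$. For this density $D_n\asymp n^{1-\beta}$, so $J_n^*\asymp n^{-\beta}$.

THEOREM 6.1. *Let $0<\beta<1$. A positive nonincreasing $\varepsilon(n)$ is attainable for every density in $L^2$ with $J_n^*\asymp n^{-\beta}$ if and only if*

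$$\sum_n\varepsilon(n)^{1/\beta}/n<\infty .$$

PROOF. Put $u(n)=\varepsilon(n)^{1/\beta}$; we may suppose $u\le1$. If the series converges, then $v_k=u(2^k)+2^{-k}$ is summable. Use Lemma 2.1 with $m_k=\lceil2^kv_k\rceil$. For $2^k\le n<2^{k+1}$ we have $m_k\asymp nv_k$, and so

$$M_n(K)\le C(nv_k)^{-\beta}\le CJ_n^*/\varepsilon(n).$$

Conversely, suppose $\varepsilon$ is attainable for $f_\beta$, so that $M_n(K)\le C(nu(n))^{-\beta}$ for all $n$. By (6.2),

$$M_n(K)\ge cn_k^{-\beta}\min\big(1,\,n_k/(nw_k)\big).$$

Fix $A\ge1$ with $CA^{-\beta}<c$, and put $u_k=u(\lceil n_k^2\rceil)$. If $u_k\ge2A/n_k$, take $n=\lceil An_k/u_k\rceil$. Then $n\le n_k^2$, so $nu(n)\ge An_k$ and $M_n(K)<cn_k^{-\beta}$. This forces $w_k>n_k/n\ge u_k/(2A)$.

In every case, therefore, $u_k\le2A(w_k+1/n_k)$. Hence $\sum u_k<\infty$. Since $n_k^2$ is geometric and $u$ is nonincreasing, $\sum u(n)/n<\infty$. ∎

The kernel of the F.I.E. is not integrable, but it belongs to $L^p$ for every $p>1$. Even that much integrability cannot be required in Theorems 4.2 and 6.1.

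THEOREM 6.2. *Let $f=f_\beta$, where $0<\beta<1$, and let $K\in L^2\cap L^p$ for some $1\le p<2$. Then $e_n(K)=O(n^{-\delta})$ for some $\delta>0$ depending only on $p$ and $\beta$.*

PROOF. By interpolation we may assume $p\ge\frac43$, so that the conjugate exponent satisfies $2<p'\le4$. Put

$$W(t)=\sum_{m\in I_k}\psi(t-m^2),\qquad P(x)=\sum_{m\in I_k}e^{im^2x}.$$

Then $\int W=2^k$, and the support of $W$ has measure $2^{k+1}$.

If $|\int\Phi_K(t/\lambda)W(t)\,dt|\le2^{k-1}$, the Schwarz inequality gives $\int|1-\Phi_K(t/\lambda)|^2W^2\,dt\ge2^{k-3}$. The second term of (1.1) is then at least $c2^k/n_k$.

Otherwise Parseval's identity and Hölder's inequality give

$$2^{k-1}\le2\pi\Big|\int\lambda K(\lambda x)h(x)P(x)\,dx\Big|\le C\lambda^{1/p'}\Big(\int_0^{2\pi}|P|^4\Big)^{1/4},$$

because $P$ is periodic and $h(x)\le C/(1+x^2)$. The last integral is $2\pi$ times the number of solutions of $m_1^2+m_2^2=m_3^2+m_4^2$ in $I_k$. This number is $O(k4^k)$, by the classical estimate $\sum_{l\le x}r(l)^2=O(x\log x)$ for the number $r(l)$ of representations as a sum of two squares (Ramanujan, 1916). Fix $a\in(1,p'/2)$. Then $\lambda\ge c2^{ak}$, and for large $k$ the first term of (1.1) is at least $c2^{ak}/n$.

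Choose $k$ with $2^{(a-1)k}n_k\asymp n$. Both cases give $M_n(K)\ge cn_k^{-\beta}$, where $n_k\asymp n^\theta$ and $\theta=(1+(a-1)(1-\beta))^{-1}<1$. Take $\delta=\beta(1-\theta)$. ∎

**7. Characteristic functions with an exponential bound.** The exponential class of Davis (1977) is defined by an upper bound on $|\varphi|$ and a second condition which keeps $|\varphi|$ from being much smaller than that bound. When the second condition is dropped, the loss is governed by $\log\log n$.

THEOREM 7.1. *Fix $\rho>0$ and $r>0$. A positive nonincreasing $\varepsilon(n)$ is attainable for every density with $\varphi(t)=O(e^{-\rho|t|^r})$ if and only if*

$$\sum_{n\ge2}\frac{\varepsilon(n)}{n\log n}<\infty. \tag{7.1}$$

PROOF. By monotonicity, for any $a>0$ and $b>1$, (7.1) is equivalent to $\sum_j\varepsilon(\lceil\exp(ab^j)\rceil)<\infty$.

Assume (7.1). If $D_n$ is bounded, then $\{q>0\}$ has finite measure. Taking its indicator as $\Phi_K$ gives $M_n(K)\le C/n\le CJ_n^*$.

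If $D_n$ is unbounded, each set $\{n:2^j\le D_n/D_1<2^{j+1}\}$ is finite. When it is nonempty, let $l_j$ and $m_j$ be its least and greatest members. The bound on $\varphi$ gives $D_n\le C(\log(n+1))^{1/r}$, so $l_j\ge\exp(c2^{rj})$ for large $j$. Thus $v_j=\varepsilon(l_j)$ is summable. For $l_j\le n\le m_j$ we have $D_{m_j}\le2D_n$, and Lemma 2.1 gives

$$M_n(K)\le CD_n/(nv_j)\le CJ_n^*/\varepsilon(n).$$

For the converse, use (6.1) with $n_k=\lceil\exp(2\rho\,4^{r(k+1)})\rceil$. The peaks belonging to $I_k$ lie in $|t|\le4^{k+1}$, so $\varphi$ has the required bound. By (6.2), $D_{n_{k+1}}\le C2^k$, and every kernel satisfies

$$e_{n_{k+1}}(K)\le C\big(n_k/n_{k+1}+w_k\big).$$

The right side is summable. An attainable $\varepsilon$ therefore has $\sum\varepsilon(n_k)<\infty$, which is (7.1). ∎

**8. Summary.** Monotonicity of $|\varphi|$ allows a single kernel to attain the order of the minimum M.I.S.E. Without it this conclusion can fail for all square integrable kernels at once, even for a smooth log-concave density. The table lists the positive nonincreasing efficiencies that are attainable throughout each class.

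| Densities | Necessary and sufficient condition | Attainable exactly when $a>1$ |
|---|---|---|
| All of $L^2$, or all smooth log-concave | $\sum\varepsilon(n)/(n\log\log n)<\infty$ | $(\log n)^{-1}(\log\log\log n)^{-a}$ |
| $J_n^*\asymp n^{-\beta}$, $0<\beta<1$ | $\sum\varepsilon(n)^{1/\beta}/n<\infty$ | $(\log n)^{-a\beta}$ |
| $\varphi(t)=O(e^{-\rho\lvert t\rvert^r})$ | $\sum\varepsilon(n)/(n\log n)<\infty$ | $(\log\log n)^{-a}$ |

The kernels which achieve these efficiencies depend on $f$, as does the Watson–Leadbetter kernel. They show that the lower bounds are exact and are not proposed as practical procedures. In the first two classes, restriction to a fixed shape costs roughly a power of $\log n$ at worst. Requiring in addition that $K\in L^p$ for some $p<2$ can cost a power of $n$ in the second class, and hence in $L^2$.
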